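# Workspace for posteriors under an isochore distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The isochore distribution is the uniform prior on the segmentations of a sequence of length $n$ into segments of length at least $m$. We study the worst-case cost of computing all posterior class probabilities to within $n^{-3}$, for any fixed GC-content model with at least three distinct levels in $(0,1)$. Up to polylogarithmic factors, the workspace needed for near-linear time is $w=\min\{m,n/m\}$. With $O(w\log^2 n)$ bits, $O(n\log n)$ time suffices. With $S$ bits, where $\log n\le S\le cw/\log^2 n$ for a constant $c>0$, every algorithm needs $\Omega(n^2/(S^2\log^2 n))$ time. If the output must be written from left to right, then $\Omega(n^2/(m\log n))$ time is needed whenever $\log n\le S\le cm/\log n$. The lower bounds use no complexity assumptions, and they hold for randomized algorithms with random access to the sequence.

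## 1 Introduction

Consider a sequence $\mathbf x=x_1\cdots x_n$ in which each position $i$ has a hidden class $z_i\in\{1,\dots,C\}$. Given the classes, the letters are independent, and $x_i$ has distribution $p_{z_i}$. The maximal runs of $\mathbf z$ are its *segments*, and $\mathbf z$ is *valid* if they all have length at least $m$. Csűrös, Cheng, Grimm, Halawani and Landreau [1] proposed the uniform prior on valid segmentations as a model for isochores. They showed that all posterior class and boundary probabilities can be computed in $O(nC)$ time, whatever the value of $m$. Their memory bound does depend on $m$: it is $O(CLm^{1-1/L}n^{1/L})$ numbers for $O(LnC)$ time, and so never falls below $Cm$.

This paper determines how far that memory bound can be lowered when the model is fixed. Put $w=\min\{m,n/m\}$. We first show that $O(Cw\log n)$ numbers suffice for $O(nC\log n)$ time (Theorem 1). This improves on [1] once $m$ is well above $\sqrt n$. We then show that, for GC-content models with at least three classes and accuracy $n^{-3}$, only polylogarithmic factors remain to be gained (Theorem 4). The transition is abrupt. For $m=n^{1/10}$, shrinking the workspace by a factor of order $\log^4 n$ raises the time from $O(n\log n)$ to $\Omega(n^{1.8})$. Our algorithm writes its output out of order, and this is unavoidable (Theorem 5). We also give a lower bound for one two-class model, with relative error (Theorem 2).

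Memory in forward-backward computations is usually saved by checkpointing [2–4]. Optimal checkpoint schedules are known [2, 5], but their optimality does not constrain algorithms of other kinds. Expected counts can be obtained in less memory than the individual posteriors [6]. A recent algorithm for semi-Markov models combines checkpoints with a buffer proportional to the duration parameter [7]. We know of no earlier near-linear-time algorithm for isochore posteriors with workspace $o(m)$, and of no earlier lower bound for unrestricted algorithms.

Several of our tools are borrowed. The recursion in §2.1 is the one used for on-line multiplication [8]. The lower bounds follow the method of Borodin and Cook [9], with rank and row-or-column arguments like those of Abrahamson [10]. The vectors in §5.1 form a small-bias space [11], and §4.3 is a Peierls argument [12]. The main new ingredient is Theorem 3. Although the model is fixed and only a binary sequence can be chosen, the length constraint can make the posterior count the routes in a layered network.

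### 1.1 Models and computation

As in [1], $q_z(i)$ is the posterior probability that position $i$ has class $z$. The *boundary posteriors* $q_{\to z}(i)$ and $q_{z\to}(i)$ are the probabilities that a segment of class $z$ starts, or ends, at $i$.

In a *GC model* the alphabet is $\{0,1\}$, where 1 stands for G or C, and $p_z(1)=g_z$ with $0<g_1<\dots<g_C<1$. The five GC levels used in [1] are an example. In the lower bounds, constants may depend on the model, but not on $n$, $m$ or $S$. We write $\log$ for $\log_2$ and $[\cdot]$ for an indicator.

An algorithm has read-only random access to $\mathbf x$, and $S\ge\log n$ bits of workspace including its registers. It takes at most $T$ steps, each of which reads at most one letter and writes at most one labeled value to a write-only output. It may be randomized. On every input, with probability at least $1/2$, it must write all requested values and write none outside the stated tolerance. The order of the output is free and may depend on the input. The algorithm is *left-to-right* if the positions of its outputs never decrease. In the upper bounds, an operation on $O(\log n)$-bit numbers costs one step.

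We twice use the generating function of integer partitions,
$$P(y)=\sum_\pi y^{|\pi|}=\prod_{k\ge1}(1-y^k)^{-1}<\infty\qquad(0<y<1).$$

## 2 Computing posteriors by columns

Let $F_z(i)$ be the total likelihood of the valid segmentations of $x_1\cdots x_i$ that end in class $z$, with $F_z(i)=0$ for $i\le0$. Let $\Xi_z(i)=\prod_{j=i-m+1}^{i}p_z(x_j)$ for $i\ge m$, and $\Xi_z(i)=0$ otherwise. Writing $\bar F_z=\sum_{z'\ne z}F_{z'}$, we have essentially the recurrence of [1]:
$$F_z(i)=p_z(x_i)F_z(i-1)+\Xi_z(i)\big(\bar F_z(i-m)+[i=m]\big).\tag{1}$$
Prefix and suffix sums over the classes give all $\bar F_z(i)$ in $O(C)$ additions [1]. Define $B_z(i)$ symmetrically, for the segmentations of $x_i\cdots x_n$ that start in class $z$. With $Q=\sum_zF_z(n)>0$,
$$q_{\to z}(i)=\frac{(\bar F_z(i-1)+[i=1])B_z(i)}Q,\qquad q_{z\to}(i)=\frac{F_z(i)(\bar B_z(i+1)+[i=n])}Q.\tag{2}$$

### 2.1 Finding the seam

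Let $K=\lceil n/m\rceil$. Place position $rm+u$ in row $r$ and column $u$, where $0\le r<K$ and $1\le u\le m$. In (1), an entry depends on its left and upper neighbors. We can therefore evaluate the table column by column once we know the *seam* vectors $s_r=(F_z(rm))_z$, which serve as column 0. Call such an evaluation a *sweep*.

A sweep takes $O(mC)$ time and $O(C)$ numbers per row. In particular, $\Xi_z$ is maintained in each row as a sliding product of its nonzero factors, together with a count of its zero factors.

The difficulty is that $s_{r+1}$ is the last entry of row $r$. Suppose that we sweep with arbitrary vectors $y_r$ in column 0. Since (1) is affine, row $r$ ends with $b_r+\sum_{r'\le r}\Gamma_{r,r'}y_{r'}$, for certain nonnegative vectors $b_r$ and matrices $\Gamma_{r,r'}$. Hence
$$s_0=0,\qquad s_{r+1}=b_r+\sum_{r'\le r}\Gamma_{r,r'}s_{r'}\quad(0\le r\le K-2).\tag{3}$$
One sweep with $y=0$ gives all $b_r$. The matrices are never stored. Instead, a *partial sweep* over rows $\alpha,\dots,\omega$ omits the term $[i=m]$ and treats row $\alpha-1$ as zero. It gives $\sum_{\alpha\le r'\le r}\Gamma_{r,r'}y_{r'}$ for all $r$ in that range.

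We solve (3) by a recursive procedure on intervals $[\alpha,\omega]$. On entry, $s_\alpha$ is known, and each $r\in[\alpha,\omega]$ has an accumulator holding $b_r+\sum_{r'<\alpha}\Gamma_{r,r'}s_{r'}$. On exit, $s_{\alpha+1},\dots,s_{\omega+1}$ are known. If $\alpha=\omega$, one partial sweep supplies the missing term. Otherwise let $k=\lfloor(\alpha+\omega)/2\rfloor$ and proceed as follows.

1. Solve $[\alpha,k]$.
2. Make a partial sweep over $[\alpha,\omega]$, with $y_r=s_r$ for $r\le k$ and $y_r=0$ for $r>k$. Add the results for $r>k$ to their accumulators.
3. Solve $[k+1,\omega]$.

Each level of the recursion costs $O(nC)$ time, and the calls share their arrays. Thus the seam, and then $Q$, are found in $O(nC\log 2K)$ time with $O(KC)$ numbers. The seam for $B$ is found symmetrically, with $B=0$ beyond position $n$.

### 2.2 Combining the sweeps

The columns of $F$ are generated from left to right, and those of $B$ from right to left. We reverse the latter by checkpointing [2–4]: cut the columns into $\lceil m^{1/L}\rceil$ blocks, store the state at which the sweep enters each block, and treat the blocks recursively in the opposite order. This costs $O(L)$ sweeps and stores $O(Lm^{1/L})$ columns. Equation (2) then gives the boundary posteriors column by column.

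For class posteriors, use $q_z(i)=\sum_{j\le i}(q_{\to z}(j)-q_{z\to}(j-1))$, with $q_{z\to}(0)=0$. A first run accumulates the total of each row, which gives $q_z$ at the seam. A second run produces the remaining values.

Up to (2), all quantities are nonnegative and nothing is subtracted. In a sweep, table entries are only added together or multiplied by coefficients. So floating-point arithmetic with $k$-bit mantissas gives relative error $n^{O(1)}2^{-k}$ in (2), and additive error $n^{O(1)}2^{-k}$ in $q_z(i)$. For a fixed model, the exponents have $O(\log n)$ bits.

When $m\le\sqrt n$, we checkpoint the rows instead, which recovers the bound of [1]. Taking $L=\lceil\log n\rceil$ in either case gives the second part of the following theorem.

**Theorem 1.** *For every integer $L\ge1$, all class and boundary posteriors can be computed in $O(nC(L+\log\frac nm))$ arithmetic operations, storing $O(CLm^{1/L}\,n/m)$ numbers. For a fixed model and a fixed $k>0$, $O(n\log n)$ time and $O(w\log^2n)$ bits suffice to compute the class posteriors to additive error $n^{-k}$ and the boundary posteriors to relative error $n^{-k}$.*

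## 3 A first lower bound

### 3.1 Stages

Our hard inputs are determined by independent uniform *hidden bits*, and each letter depends on at most one of these bits. We designate $N$ of the requested values, at distinct positions, as *targets*. Consider a decision tree that queries hidden bits and has a list of outputs at each leaf. It *succeeds* if the list it reaches contains at least $k$ distinct targets and no value outside the tolerance.

**Lemma 1** (after [9]). *If every tree of depth $h\ge1$ succeeds with probability less than $2^{-S-1}n^{-2}$, then $T\ge\min\{n^2,h(N/k-1)\}$. For left-to-right algorithms, it suffices to consider lists of consecutive targets.*

*Proof.* Suppose that $T<n^2$. Fix the random choices so that the algorithm is correct for at least half of the hidden-bit assignments. Cut the computation into $\lceil T/h\rceil$ stages of at most $h$ steps. The number of a stage and the workspace at its start determine a tree of depth at most $h$, so there are at most $2^Sn^2$ trees. By the union bound, there is a correct run in which no stage writes $k$ distinct targets. Hence $\lceil T/h\rceil>N/k$. In a correct left-to-right run, the targets written in a stage are consecutive. □

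### 3.2 Cores and windows

Let $W<m$ and $Km+W\le n$, where $K$ is now a parameter. For $1\le r<K$, *window* $r$ consists of positions $rm+1,\dots,rm+W$. The windows separate $K$ intervals, called *cores*, so that window $r$ lies between cores $r$ and $r+1$. A boundary after position $rm+u_r$ has *offset* $u_r$. A segmentation with one boundary per window, and no others, is valid exactly when
$$u_1\le u_2\le\dots\le u_{K-1}.$$
Thus moving one boundary to the right pushes all the later ones.

We first exploit this in a two-class model over $\{\mathsf a,\mathsf b,0,1\}$:
$$p_1(\mathsf a)=p_2(\mathsf b)=\tfrac12,\qquad p_1(0)=p_2(1)=\tfrac{1000}{2002},\qquad p_1(1)=p_2(0)=\tfrac1{2002},\tag{4}$$
and $p_1(\mathsf b)=p_2(\mathsf a)=0$.

**Theorem 2.** *In model (4), computing all boundary posteriors to within a factor of 2 requires $TS=\Omega(nw)$.*

*Proof.* Writing the output takes $n$ steps, so we may assume that $S\le cw$ for a small constant $c$. Let $I=\lfloor n/(4m)\rfloor$, $J=\lfloor m/7\rfloor$, $K=2I+1$ and $W=6J$. Fill the cores alternately with $\mathsf a$ and $\mathsf b$. Then each valid segmentation of positive likelihood has exactly one boundary per window, with $0\le u_r\le W$.

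In window $r$, call a letter 0 or 1 *costly* if it favors the class of core $r+1$, and *cheap* otherwise. Fill the window with $2J$ triples. In triple $j$ the first two letters are costly, and the third is costly exactly when the hidden bit $y_{r,j}$ is 1. Let $\phi_r(u)$ be the number of costly letters minus the number of cheap ones among the first $u$. The likelihood is proportional to $1000^{-\sum_r\phi_r(u_r)}$, and $\phi_r(3j+v)\ge\phi_r(3j)+v/3$ for $j,v\ge0$.

The total weight therefore lies between 1 and $P(0.1)<1.13$. Put
$$\Phi(r,j)=\sum_{r'\ge r}\sum_{j'\le j}(1+2y_{r',j'}).$$
Given $u_r=3j$, the earlier offsets form a partition, and so do the excesses of the later offsets over $3j$. So the weight of this event lies between $1000^{-\Phi(r,j)}$ and $P(0.1)^2\,1000^{-\Phi(r,j)}$. An approximation of its posterior within a factor of 2 thus determines $\Phi(r,j)$.

The targets are these events for $r\le I$ and $j>J$. Let $t=2(S+2\lceil\log n\rceil+2)$, $k=t^2$ and $h=\lfloor t\min\{I,J\}/2\rfloor$. A leaf with $t^2$ targets has $t$ targets with distinct $r$, or $t$ targets with distinct $j$.

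In the first case, at least $t/2$ of these targets $(r,j)$ have an unqueried bit $y_{r,j'}$ with $j'\le J$. This bit occurs in $\Phi(r,j)$, but in no target with larger $r$. The resulting equations are triangular in these bits, so they all hold with probability at most $2^{-t/2}$. In the second case, use the bits $y_{r',j}$ with $r'>I$ in the same way. Lemma 1 gives $T=\Omega(hIJ/t^2)=\Omega(nw/S)$. □

## 4 Networks in GC content

Theorem 2 relies on forbidden letters and on exponentially small posteriors. We now remove both features. Fix a GC model with $C\ge3$.

**Definition 1.** *A network of depth $d$ has tracks $1,\dots,M$, split into consecutive layers $U_0=\{1\},U_1,\dots,U_d=\{M\}$, and a set of hubs. Each hub $\rho$ has a level $k\in\{1,\dots,d\}$ and sets $\mathsf{In}(\rho)\subseteq U_{k-1}$ and $\mathsf{Out}(\rho)\subseteq U_k$. A route is a sequence $j_0,\rho_1,j_1,\dots,\rho_d,j_d$ in which $\rho_k$ has level $k$, $j_{k-1}\in\mathsf{In}(\rho_k)$ and $j_k\in\mathsf{Out}(\rho_k)$.*

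Let $R$ be the number of routes, and let $R(\rho,j)$ count those that leave $\rho$ on a track numbered at least $j$. The *shape* of a network consists of its layers and the levels of its hubs. We assume that
$$d\le4,\qquad M\le\frac{\varepsilon m}{\log n},\qquad \max\{\text{number of hubs},\ \log n\}\le\frac{\varepsilon n}m,\tag{5}$$
for a small constant $\varepsilon>0$. In particular, $m$ and $n$ are large.

We will build a sequence whose posterior is nearly uniform on the routes. Each track is a preferred offset. Segments of classes 1 and $C$ stay close to length $m$, and so keep the track unchanged. A segment of class 2 can stretch for free, and so acts as a hub.

### 4.1 Building the sequence

Let $f_z(\gamma)=\gamma\ln g_z+(1-\gamma)\ln(1-g_z)$. Its slope $\theta_z$ increases with $z$. Put
$$\Delta_z(\gamma)=\max_yf_y(\gamma)-f_z(\gamma),\qquad\theta=\theta_2-\theta_1,\qquad\Theta=\theta_C-\theta_1>\theta.$$
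The function $g\mapsto\gamma\ln g+(1-\gamma)\ln(1-g)$ increases up to $g=\gamma$ and then decreases. Hence class 1 is the unique best class at $\gamma=0$, and class $C$ at $\gamma=1$. Class 2 is the unique best class at some rational $\sigma\in(0,1)$ near $g_2$. At some $\tau\in(g_1,g_2)$, classes 1 and 2 tie and beat all the others. Write $\delta_z=\Delta_z(\sigma)$, so that $\delta_2=0<\delta_1,\delta_C$, and let $\kappa=\min\{\sigma,1-\sigma\}$.

We give each position a *density* $\gamma_i$, and specify $\mathbf x$ through $e(i)=\sum_{j\le i}(x_j-\gamma_j)$. This function will vanish at both ends of every core and window. By summation by parts, the posterior of a valid $\mathbf z$ is proportional to $\exp(-H(\mathbf z))$, where
$$H(\mathbf z)=\sum_{i\le n}\Delta_{z_i}(\gamma_i)+\sum_{i<n}(\theta_{z_{i+1}}-\theta_{z_i})\,e(i).\tag{6}$$

**Parameters.** Let $\ell=\Lambda\log n+O(1)$, $A=\kappa\ell/2$, $D=\varepsilon_0\ell\le A/4$ and $W=M\ell$. Choose $\ell$ so that $\ell/4$, $\sigma\ell/2$, $A$ and $D$ are integers. The rational $\varepsilon_0$ is chosen small, then $\Lambda$ large, and finally $\varepsilon$ small. The last choice makes $W/m$ as small as we need, and in particular at most $1/10$. The implied constants in §§4.2–4.3 do not depend on $\Lambda$ or $\varepsilon$.

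Use the layout of §3.2, with the largest odd $K$ such that $Km+W\le n$. Both end cores have length in $[m,3m)$. Assign the hubs to odd cores, in order of level, with indices at least 4 apart. Keep hubs of different levels at least $\ell$ cores apart, and keep all hubs at least $\ell$ cores from the end cores. By (5), there is room for this.

**Cores.** Each core has a constant density and a set of *admissible* classes.

| Core | Density | Admissible classes |
|---|---|---|
| first or last | within $1/m$ of $\sigma$ | $2$ |
| hub | $\tau'$ | $1,2$ |
| other odd | $0$ | $1$ |
| even | $1$ | $C$ |

In each case, the density times the length is chosen to be an integer. We choose $\tau'$ so that
$$\beta:=(m-W)\theta(\tau-\tau')+2\theta(A-D)-\delta_1W\in[0,\theta).\tag{7}$$
This is possible because changing $(m-W)\tau'$ by 1 changes $\beta$ by $\theta$. Note that $|\tau-\tau'|=O(W/m)$. So there is a constant $\eta>0$ such that, in every core, $\Delta_z$ is larger by at least $\eta$ for each inadmissible class than for each admissible one.

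A core of density $\gamma$ has $\lfloor\gamma v\rfloor$ ones among its first $v$ letters. Thus $|e|<1$ in the cores.

**Windows.** A window has density $\sigma$ and consists of $M$ cells of length $\ell$, one for each track. Each cell has a *height* $a\in\{A,A-D\}$. For a displacement $v$ from the cell's center, $|v|\le\ell/2$, put $y(v)=\max\{0,a-\kappa|v|\}$ and
$$e=\begin{cases}\lceil\sigma v-y(v)\rceil-\sigma v&\text{in odd windows,}\\ \lfloor\sigma v+y(v)\rfloor-\sigma v&\text{in even windows.}\end{cases}\tag{8}$$
The increments of $\sigma v\pm y(v)$ lie in $[0,1]$, so (8) defines binary letters. Also, $e=0$ at both ends of the cell.

All heights are $A$, except for the following, which are $A-D$:

- in window 1, the tracks other than 1, and in window $K-1$, the tracks other than $M$;
- for a hub $\rho$ at core $r$, the tracks in $\mathsf{In}(\rho)$ in window $r-1$, and the tracks outside $\mathsf{In}(\rho)$ in window $r-2$;
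- for the same hub, the tracks in $\mathsf{Out}(\rho)$ in window $r$, and the tracks outside $\mathsf{Out}(\rho)$ in window $r+1$.

We call $\{r-2,r-1\}$ and $\{r,r+1\}$ *pairs* of windows. The pairs are disjoint, and the two heights of any track in a pair add up to $2A-D$.

### 4.2 The cost of a segmentation

Let $\mathbf z$ be valid. A *mismatch* is a core position with an inadmissible class. Let $\mu$ be the number of mismatches. A core is *sound* if it and each neighboring core have fewer than $m/10$ mismatches. At most $30\mu/m$ cores are unsound.

Exactly one segment of admissible class meets a sound core. There is clearly at least one. For an interior core, such a segment has a class that is inadmissible in both neighboring cores. It therefore lies in a fixed interval of length $m+W+m/5<2m$, which has no room for two segments. For an end core, such a segment must contain the end of the sequence, since otherwise the next segment toward that end would supply $m$ mismatches. Let $c_r$ be the class of this unique segment for core $r$. A sound hub core is *used* if $c_r=2$.

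Window $r$ is *sound* if cores $r$ and $r+1$ are. The segments of these two cores are then adjacent. Indeed, a position between them is a window position or a mismatch in one of the two cores, and there are fewer than $m$ such positions.

Let $u_r$ be the offset of their common boundary, which may lie outside the window, and let $\hat u_r$ be the nearest point of $[0,W]$. Let $j_r$ be a track with nearest center, $a_r$ its height in this window, and $v_r=u_r-(j_r-\frac12)\ell$. A sound window is *centered* if $|v_r|\le\ell/4$. Validity gives $u_{r-1}\le u_r$ when both windows are sound.

The boundary of window $r$ contributes $\Theta_r(\lambda_r-a_r)$ to (6), where
$$\Theta_r=|\theta_{c_{r+1}}-\theta_{c_r}|\in\{\Theta,\Theta-\theta\},\qquad\lambda_r=a_r-(-1)^re(rm+u_r).$$
If the window is centered, the integer $a_r$ cancels by (8). Then $\lambda_r$ depends only on $v_r$ and the parity of $r$, vanishes when $v_r=0$, and satisfies $\lambda_r\ge\kappa|v_r|$. If it is not centered, then $\lambda_r\ge A/2$. This follows from (8) when the boundary is in the window, and from $|e|<1$ when it is in a core.

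Suppose first that all cores are sound. The window positions then contribute $\sum_{1<r<K}\delta_{c_r}(W+\hat u_r-\hat u_{r-1})$ to (6), since the end segments have class 2. Using the hub at core $r$, rather than giving it class 1, has three effects apart from those on the $\hat u$ and $\lambda$ terms. It adds $(m-W)\theta(\tau-\tau')$ in the core, removes $\delta_1W$ in the windows, and adds $\theta(a_{r-1}+a_r)$ at the boundaries. By (7), we obtain
$$\begin{aligned}H(\mathbf z)\ge{}&H_0+\eta\mu+\sum_{1<r<K}\delta_{c_r}(\hat u_r-\hat u_{r-1})+\sum_r\Theta_r\lambda_r\\
&+\Theta\sum_{\text{pairs }\{r,r+1\}}(2A-D-a_r-a_{r+1})\\
&+(\Theta-\theta)D\big([j_1\ne1]+[j_{K-1}\ne M]\big)\\
&+\sum_{\text{used hubs }r}\big(\beta+\theta D[j_{r-1}\notin\mathsf{In}]+\theta D[j_r\notin\mathsf{Out}]\big),\end{aligned}\tag{9}$$
with equality if $\mu=0$. Here $H_0$ does not depend on $\mathbf z$, and it is a sum of terms of size $O(W)$, one for each core and window.

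For general $\mathbf z$, we claim that (9) holds if we omit the summands involving unsound cores or windows and replace $\eta$ by $\eta/2$. Every mismatch still pays $\eta$. Each unsound core affects $O(1)$ windows, summands and terms of $H_0$, and accounts for $O(1)$ boundaries other than those of sound windows. Each of these has size $O(W)$, because $|e|\le A+1$. The total error is thus $O(W\mu/m)$, which is at most $\eta\mu/2$.

### 4.3 Defects are unlikely

A *defect* is any one of the following:

1. an unsound core;
2. a sound window that is not centered;
3. a core between two centered windows, with $c_r\ne2$ and $j_r\ne j_{r-1}$;
4. a used hub between sound windows, with $j_{r-1}\notin\mathsf{In}$ or $j_r\notin\mathsf{Out}$;
5. a sound first window with $j_1\ne1$, or a sound last window with $j_{K-1}\ne M$.

Let $\nu$ be the number of defects, and let $V=\sum|v_r|$ over the centered windows.

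In (9), a defect of type 1 pays at least $\eta m/60$. One of type 2 pays at least $(\Theta-\theta)\kappa\ell/4$, and one of type 3 at least $\min\{\delta_1,\delta_C\}\ell/2$. Types 4 and 5 pay $\Omega(D)$.

Only the pair terms can be negative. A negative pair term equals $-\Theta D$ and requires $j_r\ne j_{r+1}$. The core between the two windows has class $C$, so there is a defect of type 2 or 3 at that pair. For small $\varepsilon_0$, half of this defect's payment covers the negative term. No defect is charged twice. Hence, for a constant $c_0>0$,
$$H(\mathbf z)\ge H_0+c_0(\ell\nu+V).\tag{10}$$

We next count the segmentations with $\nu$ defects. Mark the end cores, the cores that are defects, and the cores next to a window that is not centered. In a run of unmarked cores, the track changes only at used hubs, and each used hub advances it by one layer. So the run contains at most $d$ used hubs. Mark these as well, making $O(\nu+1)$ marks in all.

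There are $n^{O(\nu+1)}$ choices for the marks and for the restriction of $\mathbf z$ to the marked cores and their adjacent windows, since each such interval contains $O(1)$ boundaries. In each remaining maximal run of cores, the classes are determined, and the adjacent windows share one track. Their displacements $v_r$ are nondecreasing. They are therefore determined by two partitions, formed by the negative and the positive entries. It follows that, for a constant $c_1$,
$$\sum_{\mathbf z\text{ with }\nu\text{ defects}}\exp(-c_0V/2)\le\big(nP(\exp(-c_0/2))\big)^{O(\nu+1)}\le n^{c_1(\nu+1)}.$$

Call $\mathbf z$ *good* if $\nu=0$ and $V<\ell/4$. By (10), for large $\Lambda$,
$$\sum_{\mathbf z\text{ not good}}\exp(H_0-H(\mathbf z))\le n^{c_1}\exp(-c_0\ell/8)+\sum_{\nu\ge1}n^{c_1(\nu+1)}\exp(-c_0\ell\nu)\le n^{-4}.\tag{11}$$

### 4.4 All routes have the same weight

In a good segmentation every boundary lies in its window, so $\mu=0$. Its tracks and used hubs form a route, and (9) becomes
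$$H(\mathbf z)=H_0+d\beta+\sum_{1<r<K}\delta_{c_r}(v_r-v_{r-1})+\sum_r\Theta_r\lambda_r.\tag{12}$$

Fix a route. Its $d+2$ cores of class 2 divide the windows into $d+1$ runs. Each run has at least $\ell$ windows, starts with an odd window and ends with an even one. The classes of the cores inside it alternate as $C,1,\dots,C$.

Within a run, the $v_r$ are nondecreasing. Since $V<\ell/4$, the negative ones lie among the first $\ell/4$ windows and the positive ones among the last $\ell/4$. Thus the good segmentations for this route correspond bijectively to the $(2d+2)$-tuples of partitions with total size less than $\ell/4$.

The value of (12) depends only on this tuple. Indeed, $\lambda_r$ does not depend on the heights, and the zeros in the middle of a run contribute nothing. So all routes have the same total weight, and that weight is at least $\exp(-H_0-4\theta)$. If $R\ge1$, then (11) shows that $\mathbf z$ is good with posterior probability at least $1-n^{-3}$.

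Finally, for a hub $\rho$ at core $r$, let $i(\rho,j)$ be the first position of cell $j$ in window $r$. A good segmentation gives this position class 2 exactly when it uses $\rho$ and has $j_r\ge j$. We have proved the following.

**Theorem 3.** *For every GC model with $C\ge3$ there is an $\varepsilon>0$ with the following property. Every network that satisfies (5) and has $R\ge1$ can be encoded in a sequence of length $n$ so that, for all $\rho$ and $j$,*
$$\big|q_2(i(\rho,j))-R(\rho,j)/R\big|\le n^{-3}.$$
*The positions $i(\rho,j)$ depend only on the shape, and those of different hubs lie in disjoint intervals. For a fixed shape, each letter depends on at most one of the bits $[j\in\mathsf{In}(\rho)]$ and $[j\in\mathsf{Out}(\rho)]$.*

In particular, suppose that $R\le n^3/8$ is known. Then an approximation of $q_2(i(\rho,j))$ to within $n^{-3}$ determines $R(\rho,j)$ by rounding.

## 5 Lower bounds for GC models

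### 5.1 Output in any order

**Theorem 4.** *For every GC model with $C\ge3$ there is a $c>0$ such that the following holds. If $\log n\le S\le cw/\log^2n$, then computing all $q_2(i)$ to within $n^{-3}$ requires*
$$T=\Omega\Big(\frac{n^2}{S^2\log^2n}\Big).$$

*Proof.* Let $t=S+\lceil5\log n\rceil+2$ and $b=\lceil9t\ln n\rceil$. There are vectors $\alpha_1,\dots,\alpha_n\in\{0,1\}^b$ such that every sum modulo 2 of between 1 and $t$ of them has more than $b/4$ ones. Indeed, by Hoeffding's inequality, random vectors fail with probability at most $n^t\exp(-b/8)<1$. Any $t$ of these vectors remain linearly independent modulo 2 after the deletion of up to $b/4$ coordinates.

Let $I=\lfloor\varepsilon n/(5m)\rfloor$, and let $J$ be the largest multiple of $b$ not exceeding $\varepsilon m/(5\log n)$. For small $c$ we have $2t\le b\le\min\{I,J\}$, and $\Omega(n/\log n)\le IJ\le n/4$.

Take a network of depth 4 whose inner layers have $J$ tracks each. Split each of $U_1$ and $U_3$ into $b$ equal groups, and number the tracks of $U_2$ as $u=1,\dots,J$. The hubs, by level, are as follows.

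1. There are $I+1$ hubs with $\mathsf{In}=U_0$. One has $\mathsf{Out}=U_1$, and the other $\mathsf{Out}$ sets are given by $IJ$ hidden bits.
2. There are $I$ hubs with $\mathsf{Out}=U_2$. For hub $r$, $\mathsf{In}$ is the union of the groups $k$ with $\alpha_{r,k}=1$.
3. There are $b$ hubs. For hub $k$, $\mathsf{Out}$ is group $k$ of $U_3$, and $\mathsf{In}=\{u:\alpha_{u,k}\ne\alpha_{u+1,k}\}$, where $\alpha_{J+1}$ is read as zero.
4. There are $I+1$ hubs with $\mathsf{Out}=U_4$. One has $\mathsf{In}=U_3$, and the other $\mathsf{In}$ sets are given by $IJ$ further hidden bits.

This network satisfies (5). Let $s_k$ count the ways to reach group $k$ of $U_1$, and let $s'_k$ count the ways to finish from group $k$ of $U_3$. Each is $J/b$ plus the sum of its own $IJ/b$ hidden bits.

The targets are the $IJ$ posteriors corresponding to a level-2 hub $r$ and a track $u$ of $U_2$. Their route counts factor as
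$$R(r,u)=X_rY_u,\qquad X_r=\sum_k\alpha_{r,k}s_k,\qquad Y_u\equiv\sum_k\alpha_{u,k}s'_k\pmod2.$$
Here $Y_u$ counts the ways to finish from the tracks $u,\dots,J$, and the congruence follows by telescoping. No $\alpha_r$ is zero, so $X_r\ge1$ and $Y_u\ge Y_J\ge1$. Moreover, $1\le R\le I(I+1)^2J^3\le n^3/8$.

Let $h=\lfloor IJ/4\rfloor$. Consider a tree of depth $h$, and condition on reaching a leaf that lists at least $t^2$ targets. These involve $t$ distinct values of $r$ or $t$ distinct values of $u$.

In the first case, also fix all the level-4 bits, and hence all the $Y_u$. Each of the at most $n^3$ candidate values of $R$ then prescribes $t$ of the numbers $X_r$, by rounding and division. At most $b/4$ of the sums $s_k$ have had all their bits queried. The parities of the others are independent and uniform. By the choice of the vectors, so are the parities of these $t$ numbers $X_r$. The leaf is therefore correct with probability at most $n^32^{-t}<2^{-S-1}n^{-2}$. In the second case, fix the level-1 bits and argue in the same way with the $Y_u$.

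Lemma 1 now gives $T=\Omega((IJ)^2/t^2)$, and $t=O(S)$. □

Since $w\le\sqrt n$, it follows that time $n\log^{O(1)}n$ requires $S\ge w/\log^{O(1)}n$. This matches Theorem 1.

### 5.2 Output from left to right

**Theorem 5.** *For every GC model with $C\ge3$ there is a $c>0$ such that the following holds. If $\log n\le S\le cm/\log n$, then a left-to-right algorithm computing all $q_2(i)$ to within $n^{-3}$ requires $T=\Omega(n^2/(m\log n))$.*

*Proof.* If $\log n>\varepsilon n/m$, the bound follows from $T\ge n$. Otherwise let $I=\lfloor\varepsilon n/(5m)\rfloor$ and $J=\lfloor\varepsilon m/(5\log n)\rfloor$. Take a network of depth 2 with $|U_1|=J$. Level 1 has $I$ hubs, each with $\mathsf{In}=U_0$ and $\mathsf{Out}=U_1$. Level 2 has $I+1$ hubs with $\mathsf{Out}=U_2$. One of them has $\mathsf{In}=U_1$, and the other $\mathsf{In}$ sets are given by hidden bits.

Let $s_u$ be the number of level-2 hubs that accept track $u$. For a level-1 hub $\rho$ and $u\in U_1$, we have $R(\rho,u)=\sum_{u'\ge u}s_{u'}$. Take these $IJ$ pairs as the targets, and note that $1\le R\le I(I+1)J\le n^3/8$.

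Any $2J$ consecutive targets include all the targets of some hub. Together with $R$, they determine every $s_u$. After $h=\lfloor IJ/2\rfloor$ queries, at least $J/2$ of these independent sums still contain an unqueried bit. So a tree succeeds with probability at most $n^32^{-J/2}$, which is less than $2^{-S-1}n^{-2}$ for small $c$. Lemma 1 with $k=2J$ gives $T=\Omega(I^2J)$. □

REMARK. The algorithm of §2 produces the values within each row in increasing order. Running it once per row, and writing only that row, gives a left-to-right algorithm with $O((n^2/m)\log n)$ time and $O((n/m)\log^2n)$ bits. Theorem 5 is therefore tight within a factor $O(\log^2n)$ for every $S$ between this amount and $cm/\log n$. Throughout that range, additional memory saves almost no time.

## 6 Conclusion

For a fixed GC model with at least three classes and accuracy $n^{-3}$, near-linear time needs workspace $\min\{m,n/m\}$, up to polylogarithmic factors. The memory bound of [1] is thus essentially optimal for $m\le\sqrt n$. For larger $m$ with $n/m$ superpolylogarithmic, it remains essentially optimal among near-linear-time left-to-right algorithms, and changing the output order is what permits an improvement.

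The lower bounds concern worst-case sequences. They do not cover sequences drawn from the model, constant additive error, or the computation of a single best segmentation. Two-class GC models also remain open: Theorem 2 uses forbidden letters and relative error, while Theorem 3 needs a third class to let a route pass over other tracks. Finally, we have not determined the optimal dependence on $C$.
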